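\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Depth Trade-offs for Soft Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles of oblique soft trees are universal approximators at every depth. Their tangent kernel changes with the depth, but it does not tell us what depth is worth once the splits are free to move. We answer this question for every target that a finite ensemble of oblique decision trees can compute, under every log-concave input density. Suppose that the target needs depth $k$ for an exact representation, and that we approximate it to mean squared error $\eps$ with soft trees of depth $d<k$. With unrestricted leaf values, the least number of trees is $\eps^{-(1-d/k)}$ up to logarithmic factors. With an unrestricted number of trees, the least total leaf weight is $(\log\frac1\eps)^{2\lceil (k-d)/2\rceil}$ up to constant factors. Thus every level of depth saves polynomially many trees, whereas in an infinite ensemble depth saves only logarithms, and removing one level costs as much as removing two. Oblivious trees attain both rates. As consequences, we find the sharp margin of shallow trees on labels produced by a deep tree, and we show that weight-constrained two-layer networks learn oblique trees of any fixed depth without the curse of dimensionality.
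\end{abstract}

\section{Introduction}
Tree ensembles are standard models for tabular data, and their two main size parameters are the depth and the number of trees. In a \emph{soft tree ensemble}, each split passes an affine function of the features through a smooth decision function, so that splits and leaves can be trained together \citep{kontschieder,popov}. For such oblique splits the role of depth is unclear. An ensemble of depth one is already a two-layer perceptron, and so it can approximate any deeper ensemble.

\citet{ks22} studied infinite soft tree ensembles through the Tree Neural Tangent Kernel (TNTK). They found that this kernel is that of a two-layer perceptron at depth one, differs from it at larger depths, and degenerates when the trees are very deep. They also showed that oblivious trees have the same kernel as ordinary trees, and that the hardness of the splits controls its nonlinearity. These results describe training in which the splits stay near their random initial values. They leave open whether the hierarchy provides anything that a shallow ensemble with well-chosen splits cannot reproduce, and how much the reproduction costs.

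In this paper, we determine this cost. Let $f$ be any function computed by a finite ensemble of hard oblique trees, let $k$ be the least depth of such an ensemble, and let $d<k$. Our results are the following:
\begin{itemize}[leftmargin=*]
\item \textbf{An identity that removes two levels.} A product of three splits is exactly an integral of single splits. This holds for hard splits and for the error function used in the TNTK (Section~\ref{sec:identity}).

\item \textbf{The price of depth in an infinite ensemble.} The total leaf weight needed to approximate $f$ to mean squared error $\eps$ at depth $d$ is $\Theta\big((\log\frac1\eps)^{2\lceil(k-d)/2\rceil}\big)$ (Section~\ref{sec:weight}).

\item \textbf{The price of depth in a finite ensemble.} The number of trees needed is $\eps^{-(1-d/k)}$ up to logarithmic factors, with no restriction on the parameters. Like the previous result, this holds for each individual target (Section~\ref{sec:count}).

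\item \textbf{The roles of obliviousness and hardness.} Oblivious trees attain both rates. For soft trees of hardness $\alpha$, each pair of levels is worth a factor of order $(\log\alpha)^2$ in leaf weight (Sections~\ref{sec:oblivious} and~\ref{sec:hardness}).

\item \textbf{Learning deep trees with shallow ones.} We obtain the sharp worst-case margin of shallow ensembles on labels given by a deep tree. We also show that depth one suffices for a regression rate whose exponent does not depend on the dimension, which the TNTK cannot achieve at any depth (Section~\ref{sec:learning}).
\end{itemize}

\section{Background and related work}
We first recall the model, and then review what is known about depth.

\subsection{Soft tree}
A \emph{decision function} is a continuous nondecreasing $\sigma:\R\to[0,1]$ with $\sigma(-t)=1-\sigma(t)$ and $\sigma(t)\to1$ as $t\to\infty$. Unless stated otherwise we use $\sigma=(1+\erf)/2$, as \citet{ks22} do. A soft tree of depth $d$ is a perfect binary tree with an affine \emph{split function} $a_n:\R^F\to\R$ at each internal node $n$ and a value $\pi_\ell$ at each leaf $\ell$. An ensemble of $M$ trees computes
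\begin{equation}
h(x)=\sum_{m=1}^M\sum_{\ell=1}^{2^d}\pi_{m,\ell}\,\mu_{m,\ell}(x),\qquad
\mu_{m,\ell}(x)=\prod_{n\text{ above }\ell}\sigma\big(\pm a_{m,n}(x)\big),
\end{equation}
where the sign is $+$ if $\ell$ lies to the left of $n$ and $-$ otherwise. We absorb the hardness parameter into the split functions, and any normalization by $M$ into the leaves. A tree is \emph{hard} if $\sigma$ is replaced by $(1+\sgn)/2$. It is \emph{oblivious} if all nodes at the same level share one split function.

The \emph{weight} of the ensemble is $\sum_{m,\ell}|\pi_{m,\ell}|$. This is the usual $\ell_1$ leaf penalty. It remains meaningful as $M\to\infty$, and it controls margins and Rademacher complexity independently of $M$ \citep{bm,bach}.

\subsection{Depth in ensembles and networks}
For axis-aligned trees, depth limits the order of the feature interactions; \citet{ki} study the resulting function classes. For oblique soft trees, \citet{ks22,ks23} compare depths and architectures through their kernels.

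At depth one, weight is the variation with respect to half-spaces. The Fourier criterion of \citet{barron}, applied to a smoothed tree, bounds it by a power of $1/\eps$. \citet{chui} showed that one hidden layer of threshold units cannot provide localized approximation of a cube. The closest recent work is by \citet{kumar}, who studies the different, Radon-domain norm of shallow ReLU networks. He shows that it is infinite for hard and sigmoid-smoothed trees, and gives a bound after Gaussian smoothing that grows as the $F$th power of the inverse bandwidth. Depth separations for neural networks are known in terms of width \citep{eldan,safran} and of norm \citep{ongie,parkinson}. For sums of functions of few linear forms, \citet{maiorov} and \citet{geuchen} obtain sharp rates in the worst case over Sobolev balls. We know of no earlier sharp rate for approximating a given oblique tree by shallower ones.

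Several of our tools are classical. Lemmas~\ref{lem:corner} and~\ref{lem:proper} are a form of the theory of Heaviside functions of hyperplane arrangements due to \citet{vg}; we prove the version we need. Our identity can be viewed as a polar form of multivariate Fourier inversion \citep{shephard}, and our proof of it uses an area computed by \citet{passare}. Summing over geometric scales to combine signs appears in \citet{brs}. Our test distribution comes from the truncated Hilbert kernel, which gives the logarithmic lower bound for triangular truncation \citep{kp}. For the number of trees we use polynomial projections of ridge functions \citep{logan,maiorov} and hyperbolic cross truncation \citep{dung}.

\section{Setup}\label{sec:setup}
The input distribution $P$ has a log-concave density on $\R^F$. Examples are Gaussians and uniform distributions on convex bodies. Let $\Omega$ be the interior of its support. We use the following standard facts \citep{lv}. The set $\Omega$ is convex, the density is bounded below on compact subsets of $\Omega$, the tails are exponential, and every image of $P$ under a surjective affine map has a bounded density. Moreover, by \citet{cw}, there is an absolute constant $C$ such that
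\begin{equation}\label{eq:smallball}
P(|a|\le t)\le Ct\qquad\text{for all $t>0$ and all affine $a$ with }\E a^2=1.
\end{equation}

Put $s=2\sigma-1$, so that $s=\erf$ for soft trees and $s=\sgn$ for hard trees. A \emph{rule of order $j$} is a product $\prod_{i=1}^j s(a_i(x))$ with affine $a_i$; the rule of order $0$ is the constant $1$. The \emph{mass} of a finite linear combination is the sum of the absolute values of its coefficients. Expanding the product shows that each $\mu_{m,\ell}$ is a combination of mass one of rules of order at most $d$. Conversely, a rule of order at most $d$ is one oblivious tree of depth $d$ with leaves $\pm1$. Hence weight and mass are interchangeable up to a factor $2^d$.

Let $f$ be computed by a finite hard ensemble. Its \emph{order} is the least $k$ such that $f$ agrees almost everywhere on $\Omega$ with a combination of hard rules of order at most $k$, or equivalently with a finite hard ensemble of depth $k$. For example, take a hard tree of depth $k$ in which the hyperplanes along some root-to-leaf path have independent normals and a common point in $\Omega$. For almost all leaf values its order is $k$ (Appendix~\ref{app:corner}).

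Among all soft ensembles $h$ of depth $d$ with $\E_P(f-h)^2\le\eps$, let $W_d(f,\eps)$ be the infimum of the weight and let $M_d(f,\eps)$ be the least number of trees. Throughout, $1\le d<k$ and
\begin{equation}
\gamma=\gamma(k,d)=2\left\lceil\frac{k-d}{2}\right\rceil .
\end{equation}
Positive constants $c_k,C_k$ depend only on $k$, while $c,C$ may also depend on $f$ and $P$. Their values can change from line to line.

\section{Theoretical results}
\subsection{Basic trade-offs}
This section gives the identity behind our constructions and the two main theorems. All proofs are in the appendix.

\subsubsection{Three splits as an integral of single splits}\label{sec:identity}
\begin{proposition}\label{prop:identity}
Let $\theta(u,v)$ be the unit vector in the direction $(1,e^u,e^v)$, and let $\tau$ be uniform on $\{\pm1\}^3$. For $s=\erf$ and all $y\in\R^3$, and for $s=\sgn$ and all $y$ with nonzero coordinates,
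\begin{equation}\label{eq:identity}
s(y_1)s(y_2)s(y_3)=-\frac{4}{\pi^2}\int_{\R^2}\E_\tau\Big[\tau_1\tau_2\tau_3\; s\Big(\sum_{i=1}^3\tau_i\,\theta_i(u,v)\,y_i\Big)\Big]\,du\,dv .
\end{equation}
For $s=\erf$, restricting the integral to $[-L,L]^2$ changes the right side by at most $C(1+\|y\|)e^{-L/4}$, where $C$ is absolute.
\end{proposition}
If $y_1,y_2,y_3$ are split functions, the right side is an infinite ensemble of depth one. The truncated integral has mass $O(L^2)$ and an error that is exponentially small in $L$. Two levels can therefore be removed at the cost of a squared logarithm.

\subsubsection{Leaf weight of infinite ensembles}\label{sec:weight}
Repeating this step is optimal for every target and every depth.
\begin{theorem}\label{thm:weight}
Let $f$ have order $k$ and let $1\le d<k$. For all sufficiently small $\eps$,
\begin{equation}
c\,\big(\log\tfrac1\eps\big)^{\gamma}\le W_d(f,\eps)\le C\,\big(\log\tfrac1\eps\big)^{\gamma}.
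\end{equation}
The upper bound is uniform in $F$ and $P$: every hard ensemble $f$ of depth $k$ and weight at most $W$ satisfies $W_d(f,W^2\eps)\le C_kW(\log\frac1\eps)^\gamma$ for $0<\eps\le\frac12$.
\end{theorem}
For the lower bound, we find a corner of $f$ of codimension $k$ and test the ensemble near it, with each of $k$ coordinates spread over $L\asymp\log\frac1\eps$ scales. A split depends on the signs of several coordinates essentially only when their scales are matched. A rule of order $d$ therefore correlates with the corner on about $L^d$ of the $L^k$ combinations of scales. When $k-d$ is odd, reflection through the corner removes one more factor of $L$.

\subsubsection{Number of trees in finite ensembles}\label{sec:count}
Although the weight grows slowly, it has to be spread over many trees.
\begin{theorem}\label{thm:count}
Let $f$ have order $k$ and let $1\le d<k$. For all sufficiently small $\eps$,
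\begin{equation}
c\,\eps^{-(1-d/k)}\le M_d(f,\eps)\le \eps^{-(1-d/k)}\big(\log\tfrac1\eps\big)^{C}.
\end{equation}
The upper bound is attained by an ensemble whose weight is at most $(\log\frac1\eps)^C$.
\end{theorem}
The lower bound uses translation invariance. Split directions that can reproduce a corner at one place can reproduce it at all nearby places, and this requires a space of large dimension. The upper bound decomposes $f$ into scales and flattens, in each piece, only the softest splits. Table~\ref{tbl:rates} illustrates the two theorems.

\begin{table}[h]
\centering
\caption{Costs of approximating a target of order $k=5$, where $\Lambda=\log\frac1\eps$. The last row omits powers of $\Lambda$.}\label{tbl:rates}
\medskip
\begin{tabular}{lccccc}
\toprule
Depth $d$ & $1$ & $2$ & $3$ & $4$ & $5$\\
\midrule
Weight & $\Lambda^4$ & $\Lambda^4$ & $\Lambda^2$ & $\Lambda^2$ & $1$\\
Number of trees & $\eps^{-4/5}$ & $\eps^{-3/5}$ & $\eps^{-2/5}$ & $\eps^{-1/5}$ & $1$\\
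\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Remarks.}~Theorem~\ref{thm:weight} holds for every decision function and for hard trees. Indeed, a soft tree is an average of hard trees with randomly shifted thresholds, and a hard tree is a limit of soft ones. The lower bound of Theorem~\ref{thm:count} holds for sums of arbitrary locally bounded measurable functions of $d$ linear forms. In particular, a two-layer network with any locally bounded activation needs width $c\,\eps^{-(1-1/k)}$. The upper bound of Theorem~\ref{thm:count} uses the analyticity of $\erf$, and we do not claim it for hard trees.

\subsection{Implications for practical techniques}
We now turn to oblivious trees, split hardness, and the use of shallow trees in learning.

\subsubsection{Oblivious trees}\label{sec:oblivious}
Our lower bounds allow a different split at every node, while our constructions use only oblivious trees. Parameter sharing therefore changes neither rate. In contrast, lowering the depth by one level always changes the exponent of the number of trees. This complements the kernel equivalence of \citet{ks22}.

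\subsubsection{Hardness of the splits}\label{sec:hardness}
For soft targets, the value of depth is governed by the size $\alpha$ of the split functions. No assumption on the input distribution is needed.
\begin{theorem}\label{thm:soft}
Let $1\le d<k$, $\alpha\ge2$, and $0<\eps\le\frac12$.
\begin{enumerate}[label=(\roman*)]
\item Let $h$ be a soft ensemble of depth $k$ and weight $W$ whose split functions are bounded in absolute value by $\alpha$ on a set $\mathcal X\subset\R^F$. Then $h$ is within $W\eps$, uniformly on $\mathcal X$, of an oblivious ensemble of depth $d$ and weight at most $C_kW(\log\frac\alpha\eps)^\gamma$. Its split functions are bounded by $C_k\alpha$ on $\mathcal X$.
\item If $\alpha\ge C_k$, every ensemble of depth $d$ that is within $\frac12$ of the oblivious tree $\prod_{j=1}^k\erf(\alpha x_j)$ on $[-1,1]^k$ has weight at least $c_k(\log\alpha)^\gamma$.
\end{enumerate}
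\end{theorem}

\subsubsection{Learning with shallow trees}\label{sec:learning}
\begin{corollary}\label{cor:margin}
Let $\alpha\ge3$, and let labels $y(x)\in\{\pm1\}$ on a set $\mathcal X$ be given by a hard tree of depth $k$. Suppose that every $x\in\mathcal X$ satisfies $|a_n(x)|\le1$ at all nodes and $|a_n(x)|\ge1/\alpha$ at the nodes it visits. Then some ensemble $h$ of depth $d$ and weight at most one satisfies $y(x)h(x)\ge c_k(\log\alpha)^{-\gamma}$ on $\mathcal X$. For some such tree and set, no such ensemble has margin above $C_k(\log\alpha)^{-\gamma}$.
\end{corollary}
Consequently, AdaBoost \citep{freund} with an exact search over oblique trees of depth $d$ fits $N$ such points in $O((\log\alpha)^{2\gamma}\log N)$ rounds, in any dimension. There is a similar conclusion for regression.

\begin{corollary}\label{cor:regression}
Let $x\sim P$ and $|y|\le1$, and suppose that $f(x)=\E[y\mid x]$ is a hard ensemble of depth $k\ge2$ and weight at most $W$, where $W\ge1$. Given $N\ge2$ independent samples, let $\hat h$ minimize the empirical mean squared error, up to $1/N$, over ensembles of depth one and weight at most $W'=C_kW(\log N)^{2\lfloor k/2\rfloor}$. Then
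\[
\E\|\hat h-f\|_{L^2(P)}^2\le C_k\,W^2(\log N)^{4\lfloor k/2\rfloor}\sqrt{F/N}.
\]
\end{corollary}
Kernel regression with a given TNTK predicts within a space of dimension at most $N$ that does not depend on the labels. For the uniform distribution on a ball in dimension $F\ge2$, every such space has squared distance at least $c_FN^{-1/F}$ from some half-space indicator \citep{siegel}. In this sense, the freedom to choose the splits matters much more than the depth. Corollary~\ref{cor:regression} is a statistical statement and gives no bound on the running time.

Finally, single splits detect almost every difference between distributions that a deep tree can detect. This is a quantitative Cram\'er--Wold theorem for polyhedra.
\begin{corollary}\label{cor:cw}
Let $k\ge2$ and $0<\delta\le\frac12$. If a probability measure $Q$ satisfies $|P(H)-Q(H)|\le\delta$ for all half-spaces $H$, then every intersection $K$ of $k$ half-spaces satisfies
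\[
|P(K)-Q(K)|\le C_k\,\delta\,\big(\log\tfrac1\delta\big)^{2\lfloor k/2\rfloor}.
\]
As $\delta\to0$, this is optimal up to the constant.
\end{corollary}

\section{Conclusion}
We have determined the cost of replacing oblique trees by shallower soft trees, for every target in the model class. The rates depend on the target only through its order. They are polynomial for the number of trees and polylogarithmic for the weight, so depth is far more valuable for the size of an ensemble than for the norm that controls its generalization. Our results are for fixed depth. The dependence of the constants on $k$, the logarithmic factor in Theorem~\ref{thm:count}, and whether gradient training finds the flattened ensembles remain open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:identity}}
\begin{proof}
Let $A$ be the set of $(u,v)$ for which $1,e^u,e^v$ are the sides of a nondegenerate triangle. Relabeling the sides, and rescaling so that the first has length one, acts on $(u,v)$ by linear maps of determinant $\pm1$. The part of $A$ where the first side is longest is $\{u,v\le0,\ e^u+e^v>1\}$. Hence, as in \citet{passare},
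\[
|A|=3\int_0^\infty-\log(1-e^{-t})\,dt=3\sum_{j\ge1}j^{-2}=\frac{\pi^2}{2}.
\]
Outside $[-T,T]^2$, the longest side exceeds $e^T$ times the shortest. The same calculation therefore gives
\begin{equation}\label{eq:tail}
\big|A\setminus[-T,T]^2\big|\le6\int_T^\infty-\log(1-e^{-t})\,dt\le\pi^2e^{-T}.
\end{equation}

Take $s=\sgn$ and put $b_i=\tau_i\sgn y_i$. If one of the three numbers $\theta_i|y_i|$ exceeds the sum of the other two, then $\sgn(\sum_i\tau_i\theta_iy_i)$ is the corresponding $b_i$, and the expectation in \eqref{eq:identity} is zero. If they satisfy the strict triangle inequalities, this sign is the majority $(b_1+b_2+b_3-b_1b_2b_3)/2$, and the expectation is $-\frac12\sgn(y_1y_2y_3)$. The second case occurs exactly when
\[
(u,v)+\big(\log|y_2/y_1|,\ \log|y_3/y_1|\big)\in A,
\]
and the borderline cases have area zero. This proves \eqref{eq:identity} for $\sgn$. The integrand has constant sign, so truncation changes the right side by at most $1$. If all $|y_i|$ lie in $[e^{-L/4},e^{L/4}]$, then \eqref{eq:tail} with $T=L/2$ improves this bound to $2e^{-L/2}$.

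Now replace $y$ by $Y=y+Z/\sqrt2$, where $Z$ is a standard Gaussian vector, and take expectations. For every unit vector $\theta$ we have $\E\sgn(\theta^\top Y)=\erf(\theta^\top y)$, and the coordinates of $Y$ are independent. Fubini's theorem applies because the absolute value of the integrand has integral $\pi^2/4$ for almost every $Y$. This gives \eqref{eq:identity} for $\erf$. Finally, $\Pr(|Y_i|<e^{-L/4})\le2e^{-L/4}$ and $\Pr(|Y_i|>e^{L/4})\le(1+|y_i|)e^{-L/4}$, which gives the truncation bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:weight}}
We first define a functional that detects corners. Let $g$ be a combination of hard rules on $\R^k$, let $z\in\R^k$, and let $e=(e_1,\dots,e_k)$ be an ordered basis. For $\tau\in\{\pm1\}^k$, consider the open set of points
\begin{equation}\label{eq:flag}
z+\sum_{j=1}^k\tau_jt_je_j,\qquad 0<t_1<\eta,\quad 0<t_{j+1}<\eta t_j .
\end{equation}
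For small $\eta$, a nonzero affine function $a$ has constant sign on this set. The sign is $\sgn a(z)$ if $a(z)\ne0$. Otherwise it is $\pm\tau_j$, where $e_j$ is the first basis vector along which $a$ varies. Thus $g$ takes a constant value $g[\tau]$ on the set, and we put
\[
J_{z,e}(g)=\E_\tau\big[\tau_1\cdots\tau_k\,g[\tau]\big],
\]
with $\tau$ uniform. This functional is linear, and it vanishes if $g=0$ almost everywhere near $z$. Each factor of a rule depends on at most one $\tau_j$. Hence
\begin{equation}\label{eq:vanish}
J_{z,e}(r)=0\quad\text{if fewer than $k$ of the split functions of the hard rule $r$ vanish at $z$.}
\end{equation}
We omit $e$ when it is the standard basis. The proof uses three lemmas.

\begin{lemma}\label{lem:flatten}
For $m\ge2$ and $L\ge1$, there is a finite combination $G$ of functions $\erf(\theta^\top y+b)$ with $\|\theta\|\le1$ and $|b|\le1$, of mass at most $C_mL^{2\lfloor m/2\rfloor}$, such that
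\[
\Big|\prod_{i=1}^m\erf(y_i)-G(y)\Big|\le C_m(1+\|y\|)e^{-L/5}\qquad\text{for all }y\in\R^m.
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let $U$ be uniform on a product of $k$ intervals, each of length $L\ge1$. Let $\tau$ be independent of $U$ and uniform on $\{\pm1\}^k$, and put $X_j=\tau_je^{U_j}$. Every soft or hard ensemble $h$ on $\R^k$ of depth $d<k$ and weight $W$ satisfies
\[
\big|\E[\tau_1\cdots\tau_k\,h(X)]\big|\le C_kWL^{-\gamma}.
\]
\end{lemma}

\begin{lemma}\label{lem:corner}
Let $f$ have order $k\ge1$. There are affine coordinates $(x',x'')\in\R^k\times\R^{F-k}$, with origin in $\Omega$, such that $f(x)=g(x')$ almost everywhere near the origin and $J_0(g)\ne0$. Here $g$ is a combination of products of at most $k$ signs of linear forms, and in each product with $k$ factors the forms are linearly independent.
\end{lemma}

\begin{proof}[Proof of the theorem]
\emph{Upper bound.} Let $r=\prod_{i=1}^j\erf(a_i)$ with $d<j\le k$. Keep $d-1$ of its factors and apply Lemma~\ref{lem:flatten} to the other $m=j-d+1$. Since $2\lfloor m/2\rfloor\le\gamma$, we obtain a combination $\tilde r$ of soft rules of order at most $d$ with
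\begin{equation}\label{eq:flatrule}
\operatorname{mass}(\tilde r)\le C_kL^\gamma,\qquad |r-\tilde r|\le C_k\Big(1+\sum_i|a_i|\Big)e^{-L/5}\quad\text{everywhere}.
\end{equation}
Its split functions are bounded by $1+\sum_i|a_i|$. For $j\le d$, the same statements hold with $\tilde r=r$.

Now take a hard rule $\prod_i\sgn a_i$ of order at most $k$. Discard constant factors and normalize so that $\E a_i^2=1$. With $Z$ an independent standard Gaussian, \eqref{eq:smallball} gives
\[
\E\big(\sgn a_i-\erf(\alpha a_i)\big)^2\le\E\big[1-\erf(\alpha|a_i|)\big]=\Pr\big(\alpha|a_i|<|Z|/\sqrt2\big)\le C_k/\alpha .
\]
Apply \eqref{eq:flatrule} to $\prod_i\erf(\alpha a_i)$. The result is within $C_k(\alpha^{-1/2}+\alpha e^{-L/5})$ of the hard rule in $L^2(P)$. This is at most $\sqrt\eps$ for suitable $\alpha=C_k/\eps$ and $L=C_k\log\frac1\eps$. A hard ensemble of weight $W$ is a combination of such rules of mass at most $W$, so summing proves the uniform upper bound.

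\emph{Lower bound.} Use the coordinates of Lemma~\ref{lem:corner}, and put $L=\log(1/\eps)/(4k^2)$. Let $X'$ be the vector of Lemma~\ref{lem:test} with $U_j$ uniform on $[-2jL,-(2j-1)L]$. Let $X''$ be independent and uniform on a small fixed ball around $0$, and write $X=(X',X'')$. We have $|X'_1|\le e^{-L}$ and $|X'_{j+1}|\le e^{-L}|X'_j|$. For small $\eps$, the vector $X'$ therefore lies in the set \eqref{eq:flag}, and
\[
\E[\tau_1\cdots\tau_kf(X)]=J_0(g).
\]
Each $X'_j$ has density at most $e^{2kL}$, so the law of $X$ has density at most $Ce^{2k^2L}=C\eps^{-1/2}$ with respect to $P$. If $h$ has depth $d$, weight $W$, and $\E_P(f-h)^2\le\eps$, it follows that $\E|f(X)-h(X)|\le C\eps^{1/4}$. Applying Lemma~\ref{lem:test} conditionally on $X''$ gives
\[
|J_0(g)|-C\eps^{1/4}\le\big|\E[\tau_1\cdots\tau_kh(X)]\big|\le C_kWL^{-\gamma}.
\]
Hence $W\ge cL^\gamma$ for small $\eps$.
\end{proof}

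\subsection{Proof of Lemma~\ref{lem:flatten}}
\begin{proof}
Proposition~\ref{prop:identity} approximates a product of three factors by $\int\erf(\theta^\top y)\,d\nu(\theta)$, where $\nu$ is a signed measure on the unit sphere with total variation at most $16L^2/\pi^2\le2L^2$.

Let $m$ be odd, and suppose that the first $m-2$ factors have been replaced by such an integral. Under the integral, apply the proposition to the triple $(\sum_{i\le m-2}\theta_iy_i,\ y_{m-1},\ y_m)$, whose norm is at most $\|y\|$. The resulting coefficient vectors in $\R^m$ are again unit vectors. By induction, the total variation is at most $(2L^2)^{(m-1)/2}$, and the error is at most
\[
C_mL^{m-3}(1+\|y\|)e^{-L/4}\le C_m(1+\|y\|)e^{-L/5}.
\]
For even $m$, apply this to $(y_1,\dots,y_m,1)$ and divide by $\erf(1)$. Finally, $\erf(\theta^\top y+b)$ is $2(1+\|y\|)$-Lipschitz in $(\theta,b)$. Rounding the parameters to a sufficiently fine finite net makes the combination finite and preserves both bounds.
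\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
It suffices to bound the expectation for one rule of order at most $d$. We have $s(t)=\E\sgn(t-B)$ when $B$ has distribution function $\sigma$, so we may assume that the rule is hard. After discarding constant factors, it has $d'\le d$ nonconstant split functions $a_{i0}+\sum_{j\ge1}a_{ij}x_j$. Given $U=u$, put $u_0=0$ and
\[
G_i(\tau_0,\dots,\tau_k)=\sgn\Big(\sum_{j=0}^ka_{ij}e^{u_j}\tau_j\Big),\qquad
\Phi(u)=\E_\tau\Big[\tau_1\cdots\tau_k\prod_{i=1}^{d'}G_i(1,\tau_1,\dots,\tau_k)\Big].
\]
We ignore the null set of $u$ on which one of these sums vanishes. Since $|\Phi|\le1$, it is enough to show that $\{\Phi\ne0\}$ has volume at most $C_kL^{k-\gamma}$.

Let $S_i\subset\{0,\dots,k\}$ be the set of variables on which $G_i$ depends. It is nonempty because $G_i$ is odd. Join two indices if they lie in a common $S_i$, and let $q$ be the number of connected components that do not contain $0$.

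\emph{Step 1: if $\Phi(u)\ne0$, then $q\le k-\gamma$.} Every $j\ge1$ must lie in some $S_i$, since otherwise averaging over $\tau_j$ gives zero. Each of the $q$ components therefore contains some $S_i$, and so $q\le d'\le d$. If $q=d$, then $d'=d$ and no $S_i$ contains $0$. In that case each $G_i$ is an odd function of $(\tau_1,\dots,\tau_k)$, and reversing all these signs gives $\Phi=(-1)^{k+d}\Phi$. Hence $q=d$ is possible only if $k-d$ is even. This is the claim, because $k-\gamma$ equals $d$ for even $k-d$ and $d-1$ for odd $k-d$.

\emph{Step 2: relevant variables rarely have very different sizes.} Put $w_{ij}=|a_{ij}|e^{u_j}$, which is positive for $j\in S_i$, and
\[
R(u)=\max_i\max_{j,j'\in S_i}\log(w_{ij}/w_{ij'}).
\]
We claim that $\{R\ge t\}$ has volume at most $C_ke^{-t}$ in every unit cube. We may assume $t\ge\log(8k)$. If $R\ge t$, some $G_i$ depends on a variable $j$ with $w_{ij}\le e^{-t}w^*$, where $w^*=\max_{l\ge0}w_{il}$. For some choice of the other signs, flipping $\tau_j$ changes the sign of the sum. For that choice,
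\[
\Big|\sum_{l=0}^k\pm w_{il}\Big|\le2e^{-t}w^*.
\]
Let $p\ge1$ maximize $w_{ip}$ among the indices $1,\dots,k$. Either $w_{ip}=w^*$, or $w_{i0}=w^*$ and the last inequality gives $kw_{ip}\ge w^*/2$. In both cases the signed sum has absolute value at most $\kappa w_{ip}$, where $\kappa=4ke^{-t}\le\frac12$. When the other coordinates are fixed, this confines $u_p$ to an interval of length at most $\log\frac{1+\kappa}{1-\kappa}\le4\kappa$. A union bound over $i$, $p$, and the signs proves the claim.

\emph{Step 3: counting cubes.} Fix a pattern $(S_i)_i$ and an integer $t\ge0$, and consider the points $u$ with this pattern and $t\le R(u)<t+1$. For $j,j'\in S_i$, the difference $u_j-u_{j'}$ lies within $t+1$ of the constant $\log|a_{ij'}/a_{ij}|$. Choose a spanning tree in each component, rooted at $0$ in the component of $0$. Each of the other $q$ roots has at most $L+2$ possible integer parts. Every remaining coordinate has at most $2t+6$ possible integer parts, given that of its parent. These points therefore lie in at most $(L+2)^q(2t+6)^k$ unit cubes. By Step 2, all points with the given pattern have total volume at most
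\[
C_k(L+2)^q\sum_{t\ge0}(2t+6)^ke^{-t}\le C_kL^q.
\]
There are at most $C_k$ patterns, and Step 1 completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner}}\label{app:corner}
Call a hard rule \emph{proper} if its hyperplanes have independent normals and a common point in $\Omega$. The constant rule is proper.
\begin{lemma}\label{lem:proper}
Almost everywhere on $\Omega$, every hard rule of order $j$ equals a combination of proper rules of order at most $j$.
\end{lemma}
\begin{proof}
We may assume that the split functions $a_1,\dots,a_j$ are nonconstant. If the rule is not proper, then $0$ is not an interior point of the convex set $(a_1,\dots,a_j)(\Omega)$. This set therefore lies in a closed half-space through $0$, and it misses some open orthant, say the one with signs $\tau$. Then $\prod_i(1+\tau_i\sgn a_i)=0$ almost everywhere on $\Omega$. Expanding this product expresses the rule through rules of lower order, and induction on $j$ finishes the proof.
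\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
We begin with a claim. Let $\mathcal A$ be a finite set of pairwise nonproportional nonzero linear forms on $\R^k$. Its \emph{chambers} are the components of the complement of their kernels. Suppose that $g$ is constant on each chamber and that $J_{0,e}(g)=0$ for all bases $e$. We claim that, on the chambers, $g$ is a combination of products of fewer than $k$ signs of forms in $\mathcal A$.

We use induction on $k$, and then on $|\mathcal A|$. If $k=1$ or $\mathcal A$ is empty, $g$ is constant. Otherwise choose $a\in\mathcal A$ and a vector $v$ with $a(v)>0$. For $x\in H=\ker a$ outside the other kernels, define the jump
\[
g_H(x)=\lim_{t\downarrow0}\tfrac12\big(g(x+tv)-g(x-tv)\big).
\]
It is constant on the chambers that the other forms define on $H$. For each basis $e'$ of $H$, we have $J_{0,e'}(g_H)=J_{0,(e',v)}(g)=0$. By induction on $k$, the jump $g_H$ is the restriction of a combination $q$ of products of fewer than $k-1$ signs of forms in $\mathcal A\setminus\{a\}$. The function $g-q\sgn a$ has no jump across $H$, so it extends to a function that is constant on the chambers of $\mathcal A\setminus\{a\}$. All functionals $J_{0,e}$ vanish on it by \eqref{eq:vanish}. Induction on $|\mathcal A|$ proves the claim.

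By Lemma~\ref{lem:proper}, we can write $f=f_0+\sum_Ef_E$ almost everywhere on $\Omega$. Here $f_0$ is a combination of rules of order less than $k$, the index $E$ runs over finitely many affine subspaces of codimension $k$ that meet $\Omega$, and $f_E$ collects the proper rules of order $k$ whose hyperplanes intersect in $E$. Since $f$ has order $k$, some $f_E$ has order $k$. Choose the origin in $E\cap\Omega$, outside every hyperplane of the representation that does not contain $E$, and choose coordinates with $E=\{x'=0\}$.

Near the origin, every factor whose hyperplane does not contain $E$ is constant. Each rule in $f_{E'}$ with $E'\ne E$ has such a factor. Hence, near the origin, $f=g(x')$, where $g$ is $f_E$ plus a combination of products of fewer than $k$ signs of linear forms. By the claim, $J_{0,e}(f_E)\ne0$ for some $e$, and by \eqref{eq:vanish}, $J_{0,e}(g)=J_{0,e}(f_E)$. A linear change of $x'$ makes $e$ the standard basis.
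\end{proof}

This functional also verifies the example in Section~\ref{sec:setup}. Restrict to $k$-dimensional slices transverse to the intersection of the $k$ hyperplanes. At the intersection point, $J$ takes the value $\pm2^{-k}$ on the leaf indicator, in the basis dual to the normals. On almost every slice it vanishes on any given combination of rules of lower order. By Fubini's theorem the leaf indicator has order $k$, so the leaf values that give a lower order form a proper subspace.

\section{Proof of Theorem~\ref{thm:count}}
Let $\mathbb B$ be the unit ball of $\R^k$, and let $\Pi_D$ be the orthogonal projection of $L^2(\mathbb B)$ onto the polynomials of total degree at most $D$. We use two lemmas, the first of which is standard.

\begin{lemma}\label{lem:ridge}
For each linear map $A:\R^k\to\R^d$ with $d<k$, the functions $\Pi_D(\varphi\circ A)$, with $\varphi$ bounded and measurable, lie in a space of dimension at most $(D+1)^d$.
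\end{lemma}

\begin{lemma}\label{lem:compress}
Let $n_1\ge\dots\ge n_m\ge1$ and $0<\delta\le\frac12$. Consider a combination of mass at most one of functions $\erf(w^\top t+b)$ with $|w_i|\le n_i$ and $|b|\le1$. Uniformly on $[-1,1]^m$, it is within $\delta$ of a combination of mass at most one of at most
\[
C_m\,n_2\cdots n_m\,(1+\log n_1)\big(\log\tfrac1\delta\big)^{m+1}
\]
such functions.
\end{lemma}

\begin{proof}[Proof of the theorem]
\emph{Lower bound.} Let $h$ be an ensemble of $M$ trees of depth $d$ with $\E_P(f-h)^2\le\eps$. Take $g$ from Lemma~\ref{lem:corner}. It is invariant under positive dilations, so we can rescale $x'$ until the identity $f=g(x')$ holds on the product of $2\mathbb B$ and a small ball, compactly contained in $\Omega$. By Fubini's theorem, there is a value of $x''$ with
\begin{equation}\label{eq:slice}
\|g-h(\cdot,x'')\|_{L^2(2\mathbb B)}\le C\sqrt\eps .
\end{equation}
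Each of the $2^dM$ leaf terms of $h(\cdot,x'')$ is a function of $A_ix'$ for some linear $A_i:\R^k\to\R^d$. Let $\mathcal S$ be the space of all sums $\sum_i\varphi_i\circ A_i$ with bounded measurable $\varphi_i$. It contains $h(\cdot,x'')$ and is invariant under translations.

We first turn the corner into a bump. Write $\Delta_v\phi=\phi(\cdot-v)-\phi$. A product of fewer than $k$ signs of linear forms is annihilated by $\Delta_v$ for any nonzero $v$ in their common kernel. A product of $k$ signs of independent forms becomes compactly supported under $\Delta_{v_1}\cdots\Delta_{v_k}$, where $v_1,\dots,v_k$ is the dual basis. Apply the product of all these commuting operators, over all terms of $g$, to $g$. The result is a bounded, compactly supported function
\[
u(x)=\sum_pc_p\,g(x-p),
\]
where the sum is over finitely many distinct points. Some $c_p$ is nonzero, because the Fourier symbol $\prod_v(e^{-\mathrm{i}v^\top\xi}-1)$ is not identically zero. By \eqref{eq:vanish}, $J_z(g)=0$ for $z\ne0$, and so $J_p(u)=c_pJ_0(g)$. Thus $u$ is nonzero in $L^2(\R^k)$.

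For a large integer $n$ and $z\in\frac12\mathbb B$, put
\[
u_z(x)=u\big(n(x-z)\big)=\sum_pc_p\,g(x-z-p/n).
\]
We can choose a set $\mathcal Z$ of at least $cn^k$ points $z$ for which these functions have disjoint supports inside $\mathbb B$. They have the common norm $\rho=n^{-k/2}\|u\|_{L^2(\R^k)}$. By \eqref{eq:slice} and translation invariance, each $u_z$ is within $C\sqrt\eps$ of an element of $\mathcal S$ in $L^2(\mathbb B)$. Take $n=\lfloor c\,\eps^{-1/k}\rfloor$, with $c$ so small that this distance is at most $\rho/4$.

Each $u_z$ is also close to a polynomial of degree $O(n)$. Fix a smooth compactly supported $\phi$ with $\|u-\phi\|_{L^2}\le\|u\|_{L^2}/8$, and put $\phi_z=\phi(n(\cdot-z))$. The tensor Legendre polynomial with multi-index $\beta$ is an eigenfunction of $-\sum_j\partial_j(1-x_j^2)\partial_j$, with eigenvalue at least $|\beta|^2/k$. Truncating the Legendre series of $\phi_z$ at total degree $D$ therefore leaves an error in $L^2([-1,1]^k)$ of at most
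\[
\sqrt k\,\|\nabla\phi_z\|_{L^2}/D\le Cn\rho/D.
\]
For a suitable integer $D\le Cn$, we conclude that $\|u_z-\Pi_Du_z\|_{L^2(\mathbb B)}\le\rho/4$.

The orthonormal functions $u_z/\rho$, $z\in\mathcal Z$, are thus all within $\frac12$ of the space $\Pi_D\mathcal S$. Their projections onto it have squared norm at least $\frac34$, and these squared norms sum to at most its dimension. Lemma~\ref{lem:ridge} gives
\[
\tfrac34|\mathcal Z|\le\dim\Pi_D\mathcal S\le2^dM(D+1)^d.
\]
Hence $M\ge cn^{k-d}\ge c\,\eps^{-(1-d/k)}$.

\emph{Upper bound.} Write $\Lambda=\log\frac1\eps$. By Lemma~\ref{lem:proper}, it suffices to approximate one proper rule of order $j\le k$. If $j\le d$, one soft tree achieves any accuracy. Since $1-d/j$ increases with $j$, it remains to treat a rule of order $j>d$ with exponent $1-d/j$, and we rename $j$ as $k$. The rule is $\prod_{i=1}^k\sgn t_i$, where the vector $t=(a_1(x),\dots,a_k(x))$ has exponential tails and all its subvectors have bounded densities.

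Put $\psi_0=\erf$ and $\psi_j(t)=\erf(2^jt)-\erf(2^{j-1}t)$ for $j\ge1$. Then $\sgn=\sum_{j\ge0}\psi_j$, $|\psi_0|\le1$, and $\int_\R\psi_j^2\le C2^{-j}$ for $j\ge1$. Therefore
\[
\sum_{j_1+\dots+j_k>T}\Big\|\prod_{i=1}^k\psi_{j_i}(t_i)\Big\|_{L^2(P)}\le CT^{k-1}2^{-T/2}.
\]
This is at most $\sqrt\eps/2$ for some integer $T$ with $2^T\le\eps^{-1}\Lambda^C$. Discard these terms and expand the others. We obtain at most $2^k(T+1)^k\le\Lambda^C$ terms of the form
\[
\pm\prod_{i=1}^k\erf(n_it_i),\qquad n_i\ge1,\quad n_1\cdots n_k\le2^T.
\]

Choose $R=C\Lambda$ so that $P(t\notin[-R,R]^k)\le\eps^2$. In each term, relabel the coordinates so that $n_1\ge\dots\ge n_k$, and keep the first $d-1$ factors. Apply Lemma~\ref{lem:flatten} to the remaining factors with $L=C\Lambda$. On $[-R,R]^k$, their product is then within $\eps$ of a combination, of mass at most $\Lambda^C$, of functions $\erf(\sum_{i\ge d}w_it_i+b)$ with $|w_i|\le n_i$ and $|b|\le1$. Next apply Lemma~\ref{lem:compress} in the variables $t_i/R$, with bounds $Rn_d\ge\dots\ge Rn_k$ and $\delta=\eps$. At the cost of a further error $\Lambda^C\eps$, and without increasing the mass, this reduces the number of functions to at most
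\[
\Lambda^C\,n_{d+1}\cdots n_k\le\Lambda^C(n_1\cdots n_k)^{1-d/k}\le\Lambda^C\eps^{-(1-d/k)}.
\]
Multiplied by the $d-1$ retained factors, each function becomes one oblivious tree of depth $d$.

Summing over all terms gives at most $\Lambda^C\eps^{-(1-d/k)}$ trees, of total weight at most $\Lambda^C$. This ensemble differs from the truncated expansion by at most $\Lambda^C\eps$ on the cube, and by at most $\Lambda^C$ everywhere. The difference therefore has $L^2(P)$ norm at most $\Lambda^C\eps$, which is below $\sqrt\eps/2$ for small $\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ridge}}
\begin{proof}
Choose orthonormal coordinates $(v,w)\in\R^d\times\R^{k-d}$ in which $Ax$ depends only on $v$. Let $\mathcal E$ average over the slices of $\mathbb B$ on which $v$ is fixed. It maps the monomial $v^\beta w^\kappa$ to zero if some $\kappa_i$ is odd, and otherwise to a multiple of $v^\beta(1-\|v\|^2)^{|\kappa|/2}$. So $\mathcal E$ preserves the range of $\Pi_D$. Being self-adjoint, it commutes with $\Pi_D$. Hence $\Pi_D(\varphi\circ A)=\mathcal E\Pi_D(\varphi\circ A)$ is a polynomial in $v$ of degree at most $D$.
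\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}
\begin{proof}
We cover the parameter set by boxes in suitable coordinates. The first box is $\{\|w\|_\infty\le1,\ |b|\le1\}$, with coordinates $(w,b)$. If $\|w\|_\infty>1$, write $w=\lambda v$ with $\lambda=\|w\|_\infty$. Choose $i$ with $v_i=\pm1$, and an integer $p\ge0$ with $2^p\le\lambda<2^{p+1}$. Then $2^p\le n_i$ and $|v_l|\le\min(1,2^{-p}n_l)$. For each choice of $i$, $v_i$, and $p$, we use the $m+1$ coordinates $(\lambda,(v_l)_{l\ne i},b)$. Cut the range of $\lambda$ into four equal intervals, and cover the range of each $v_l$ by intervals of length $2^{-p}$. This takes at most
\[
4\prod_{l\ne i}3\min(n_i,n_l)\le C_m\,n_2\cdots n_m
\]
boxes. In total there are at most $C_m\,n_2\cdots n_m(1+\log n_1)$ boxes.

For each box, consider the complex polydisc with the same center, whose radii are twice the half-widths of the box. We claim that $|\erf(w^\top t+b)|\le C_m$ there, for all $t\in[-1,1]^m$. This is clear for the first box. For a box with center $(\lambda_0,v_0,0)$, we have
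\[
w^\top t+b=(1+\zeta)\,\xi+\beta,\qquad \xi=\lambda_0v_0^\top t\in\R,\quad|\zeta|\le\tfrac14,\quad|\beta|\le3m+2,
\]
where $1+\zeta=\lambda/\lambda_0$ and $\beta=\lambda(v-v_0)^\top t+b$. Such a number lies either in a disc of radius $C_m$ or in the double sector $|\operatorname{Im}z|\le\frac12|\operatorname{Re}z|$. On this sector $|e^{-z^2}|\le e^{-3|z|^2/5}$, so integration along rays shows that $\erf$ is bounded there. This proves the claim.

By Cauchy's estimates, the Taylor polynomial of degree less than $K$ in each of the $m+1$ coordinates approximates $\erf(w^\top t+b)$ on the box to within $C_m2^{-K}$, uniformly in $t$. Assign each term of the combination to one box, and treat positive and negative coefficients separately. By Carath\'eodory's theorem, the terms of one sign in one box can be replaced by at most $K^{m+1}$ of them, with new coefficients of the same sign, so that the weighted sums of all $K^{m+1}$ monomials in the coordinates are unchanged. The constant monomial is included, so the mass is unchanged. The total error is at most $2C_m2^{-K}$, and $K=\lceil C_m\log\frac1\delta\rceil$ gives the lemma.
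\end{proof}

\section{Proof of Theorem~\ref{thm:soft}}
\begin{proof}
For (i), expand $h$ into soft rules of total mass at most $W$. Apply \eqref{eq:flatrule} to each rule, with $L=C_k\log\frac\alpha\eps$.

For (ii), use Lemma~\ref{lem:test} with each $U_j$ uniform on $[-L,0]$ and $L=\frac12\log\alpha$. Then $\alpha|X_j|\ge\sqrt\alpha$, so for large $\alpha$
\[
\tau_1\cdots\tau_k\prod_{j=1}^k\erf(\alpha X_j)\ge\erf(\sqrt\alpha)^k\ge\tfrac34 .
\]
An ensemble $h$ of weight $W$ within $\frac12$ of the target therefore satisfies $\frac14\le\E[\tau_1\cdots\tau_kh(X)]\le C_kWL^{-\gamma}$.
\end{proof}

\section{Proofs of the corollaries}
\subsection{Proof of Corollary~\ref{cor:margin}}
\begin{proof}
Give the tree leaf values $\pm1$, and soften it using the split functions $C_k\alpha a_n$. If $C_k$ is large, every $x\in\mathcal X$ reaches its original leaf with probability at least $\frac78$. The soft tree then has margin at least $\frac34$ and weight $2^k$. Theorem~\ref{thm:soft}(i), with $\eps=2^{-k-2}$, gives an ensemble of depth $d$ with margin at least $\frac12$ and weight at most $C_k(\log\alpha)^\gamma$. Divide it by its weight.

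For the converse, take $\mathcal X=\{x\in\R^k:1/\alpha\le|x_j|\le1\text{ for all }j\}$ and $y=\prod_j\sgn x_j$. Lemma~\ref{lem:test}, with $U_j$ uniform on $[-\log\alpha,0]$, bounds even the average margin by $C_k(\log\alpha)^{-\gamma}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regression}}
\begin{proof}
We have $\gamma(k,1)=2\lfloor k/2\rfloor$. By Theorem~\ref{thm:weight}, the class contains a function with squared distance at most $W^2/N$ from $f$. Every leaf function of depth one is an average of half-space indicators, and half-spaces have VC dimension $F+1$. The class therefore has Rademacher complexity $O(W'\sqrt{F/N})$. Its members are bounded by $W'$, so the squared loss is $2(W'+1)$-Lipschitz on their range. Symmetrization and contraction \citep{bm} bound the expected uniform deviation between empirical and true risks by $O(W'^2\sqrt{F/N})$. Since $f$ is the regression function, the excess risk of $\hat h$ equals $\|\hat h-f\|_{L^2(P)}^2$. Its expectation is thus at most $(W^2+1)/N+O(W'^2\sqrt{F/N})$.
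\end{proof}

\subsection{Proof of Corollary~\ref{cor:cw}}
\begin{proof}
Let $\gamma=2\lfloor k/2\rfloor$, and write $K=\bigcap_i\{a_i\ge0\}$ with $\E_Pa_i^2=1$; strict inequalities are treated in the same way. Let $\mathcal X$ be the set on which $\delta\le|a_i|\le1/\delta$ for all $i$. Its complement is a union of $k$ slabs and $2k$ half-spaces. By \eqref{eq:smallball}, Chebyshev's inequality, and the hypothesis, this complement has measure at most $C_k\delta$ under both $P$ and $Q$.

On $\mathcal X$, the soft leaf $\prod_i\sigma(a_i/\delta^2)$ is within $C_k\delta$ of $\mathbf 1_K$, and its split functions are bounded by $\delta^{-3}$. Theorem~\ref{thm:soft}(i) gives an ensemble $h$ of depth one and weight $W\le C_k(\log\frac1\delta)^\gamma$ that is within $C_k\delta$ of $\mathbf 1_K$ on $\mathcal X$. Since $|h|\le W$ everywhere, the integral of $|h-\mathbf 1_K|$ is at most $C_k(1+W)\delta$ under both measures. Each leaf function of $h$ is an average of half-space indicators, so $|\E_Ph-\E_Qh|\le W\delta$. This proves the bound.

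For optimality, let $P$ be uniform on $[-1,1]^k$ and put $L=\log(1/\delta)/(2k)$. Let $\nu$ be the law of $X$ in Lemma~\ref{lem:test}, with each $U_j$ uniform on $[-L,0]$. Its density is at most $e^{kL}=\delta^{-1/2}$. Hence
\[
dQ=dP+c_k\,\delta L^\gamma\sgn(x_1\cdots x_k)\,d\nu
\]
is a probability measure for small $\delta$. By Lemma~\ref{lem:test}, it differs from $P$ by at most $\delta$ on every half-space when $c_k$ is small. On the positive orthant it differs from $P$ by $2^{-k}c_k\delta L^\gamma$.
\end{proof}

\end{document}
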